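# Between emptiness and sparsity: optimal estimation of Pauli entropies through coherent Bell sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long it takes to measure the effective number of terms of an unknown $M$-sparse Hamiltonian, as given by the entropy or a power sum of its Pauli weights. With time reversal, the optimal total evolution time for estimating the entropy to error $\epsilon$ is $\Theta(\sqrt{M/\epsilon}+\log(M)/\epsilon)$. We also obtain tight bounds for every power sum of order below one. With forward evolution alone, time $\widetilde{\mathcal O}(\sqrt{M/\epsilon}+L/\epsilon^2)$ suffices for the entropy, where $L$ bounds the spectral norm. The tight bounds extend to any distribution with a coherent sampler. They determine the quantum query complexity of Shannon entropy estimation up to constant factors, improving on a bound $\widetilde{\mathcal O}(\sqrt M/\epsilon)$ that had been reported to be optimal.

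## 1 Introduction

Bell sampling turns a short evolution under $H=\sum_x\mu_xP_x$ into a random Pauli operator. A non-identity outcome is $P_x$ with probability approximately proportional to $\mu_x^2$. This primitive underlies many algorithms for Hamiltonian learning and testing [1–4]. Sinha and Tong [1] use it to test *emptiness*, which concerns $\sum_x\mu_x^2$, and *sparsity*, which concerns the number of nonzero $\mu_x$. Later work gave better tolerant testers [4] and showed that their intolerant emptiness tester is optimal without time reversal [5, 6].

These two quantities are the endpoints $\alpha=1$ and $\alpha=0$ of the family $\sum_x|\mu_x|^{2\alpha}$. We ask how much evolution time is needed to measure the quantities in between. They describe how many terms effectively carry the weight of $H$. The case $\alpha=1/2$ is the $\ell^1$-norm, which sets the cost of many simulation algorithms. The derivative at $\alpha=1$ gives the entropy of a non-identity Bell sample. To our knowledge, this question has not been considered for Hamiltonian dynamics.

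Existing methods give two routes to the entropy when the norms of $H$ are of order one. Learning $H$ with the algorithms of [1, 7] takes time $\widetilde{\mathcal O}(M^{3/2}/\epsilon)$. Feeding the sampler of [4] into an optimal classical estimator [8, 9] takes time $\widetilde{\mathcal O}(M/\epsilon+1/\epsilon^2)$.

We do better by leaving the Bell samples unmeasured. Theorems 1 and 3 show that, with time reversal, the optimal time is
$$\Theta\Big(\sqrt{M/\epsilon}+\log(M)/\epsilon\Big).$$
Thus the error decreases as $M/T^2$ in the total time $T$ before it crosses over to Heisenberg scaling. For the normalized power sum of order $0<\alpha<1$, the optimal time is $\Theta(\sqrt M\,\epsilon^{-1/(2\alpha)}+1/\epsilon)$. Theorem 2 attains the first term in each bound, up to logarithms, with forward evolution only, at an additive cost that depends polylogarithmically on $M$. None of the algorithms needs to know which terms are present.

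Theorems 1 and 3 also hold for any distribution on $M$ outcomes with a coherent sampler. In that model, the query bound for Shannon entropy went from $\widetilde{\mathcal O}(\sqrt M/\epsilon^2)$ [10] to $\widetilde{\mathcal O}(\sqrt M/\epsilon^{3/2})$ [11] and then to $\widetilde{\mathcal O}(\sqrt M/\epsilon)$ [12, 13]. The last bound has been regarded as near-optimal [13, 14] because of an $\Omega(\sqrt M/\epsilon)$ lower bound stated in [12, Theorem 6]. Theorem 1 contradicts that statement, and Section 5 identifies the gap in its proof.

For estimating $\sum_xp_x^\alpha$ to error $\delta$, our bound reads $\Theta((M/\delta)^{1/(2\alpha)}+M^{1-\alpha}/\delta)$. This was known up to logarithms for $\alpha\le1/2$ [15], while a polynomial gap remained for $1/2<\alpha<1$ [13, 15]. For samplers, lower bounds within logarithmic factors of ours were already available from [13, 16] and from lifting classical sample bounds [17]. The main advance is therefore in the algorithms.

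Both algorithms move a coherent state around a closed loop and read the answer from the acquired phase, as in a geometric phase gate [18]. For the entropy, the state holds about $1/\epsilon$ Bell samples at once. Examining all of them together costs only about $\epsilon^{-1/2}$ times as much as examining one.

The closest precedent we know for this dependence on precision is the gapped group testing algorithm of [19], whose adversary solution also integrates over a family of product kernels. We convert our solution into an algorithm by the method of Belovs and Yolcu [20]. The forward algorithm draws on parallel amplitude estimation [21], the square-root cost of estimating many observables [22], and variable-time filtering [23], which was used for entropy in [12].

**Notations.** All Hamiltonians act on $n$ qubits and are traceless. We write $\tau(A)=2^{-n}\mathrm{Tr}\,A$ and $\|A\|_F^2=\tau(A^\dagger A)$, and $\|A\|_2$ is the spectral norm. The state $|\Phi\rangle$ consists of $n$ Bell pairs, and $H$ acts on its first half. The states $P_x|\Phi\rangle$ form the Bell basis. We set $|+_\phi\rangle=(|0\rangle+e^{i\phi}|1\rangle)/\sqrt2$, $\operatorname{sinc}y=\sin(y)/y$ and $y_+=\max\{y,0\}$. Inner products are antilinear in the first argument.

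A protocol interleaves evolutions $e^{-iHt}$ with arbitrary $H$-independent operations on the system and ancillas. Its total evolution time is the maximum of $\sum|t|$ over all runs. Time reversal means that $t<0$ is allowed. We do not bound gate counts or time resolution. A *coherent sampler* for $p$ is a unitary with $U|0\rangle=\sum_x\sqrt{p_x}|x\rangle|\phi_x\rangle$, where the $|\phi_x\rangle$ are arbitrary unit vectors. A query is a controlled use of $U$ or $U^\dagger$.

Throughout, $M\ge3$ and $0<\epsilon\le1/2$. Implicit constants depend only on $\alpha$, and $\widetilde{\mathcal O}$ hides powers of $\log(M/\epsilon)$.

## 2 Coherent Bell Sampling

For nonnegative weights $q_x$, at most $M$ of them nonzero, define
$$F_\alpha(q)=M^{\alpha-1}\sum_xq_x^\alpha\quad(0<\alpha<1),\qquad F_1(q)=\sum_xq_x\ln\frac1{q_x}.$$
Let $\kappa=1$ for $\alpha<1$ and $\kappa=\ln M$ for $\alpha=1$. Then $F_\alpha$ takes values in $[0,\kappa]$ on probability distributions.

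**Problem 1 (Sparsity Estimation).** Fix $\alpha\in(0,1]$. Given an $M$-sparse Hamiltonian $H=\sum_x\mu_xP_x$ with $1/2\le\|H\|_F\le1$, let $p_x=\mu_x^2/\|H\|_F^2$. Estimate $F_\alpha(p)$ to additive error $\epsilon$ with probability at least $2/3$.

In the *sampler version*, we are instead given a coherent sampler for a distribution $p$ with at most $M$ nonzero entries.

It is enough to work with unnormalized weights $q=Wp$, where $1/16\le W\le1$. Indeed,
$$F_\alpha(p)=W^{-\alpha}F_\alpha(q)\quad(\alpha<1),\qquad F_1(p)=F_1(q)/W+\ln W.\tag{1}$$
Estimates of $F_\alpha(q)$ to error $\mathcal O(\epsilon)$ and of $W$ to error $\mathcal O(\epsilon/\kappa)$ therefore solve the problem, after rescaling $\epsilon$ by a constant.

Both access models provide the same elementary operation. On a space $\mathbb C|*\rangle\oplus\bigoplus_x\mathcal H_x$, and for $a=\bigoplus_xa_x$, define
$$J_a=|a\rangle\langle*|+|*\rangle\langle a|,\qquad O_a=(I-iJ_a)(I+iJ_a)^{-1}.$$

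**Fact 1.** *There is a vector $a$ with $\|a_x\|^2=Wp_x$ and $1/16\le W\le1$ such that controlled $O_a$ can be implemented with two sampler queries. In the Hamiltonian model with time reversal, it can be implemented to any accuracy in evolution time $1$.*

*Proof.* For a Hamiltonian, take $|*\rangle=|\Phi\rangle$, $\mathcal H_x=\mathbb CP_x|\Phi\rangle$ and $h=H|\Phi\rangle$. With $S=2|\Phi\rangle\langle\Phi|-I$, we have $J_h=(H-SHS)/2$. Hence
$$\big(e^{-iH/2r}Se^{iH/2r}S\big)^r\longrightarrow e^{-iJ_h}\qquad(r\to\infty).$$
Controlling the gates $S$ controls the whole product.

For a sampler, take $h=U|0\rangle$. Then $e^{-iJ_h}=(1\oplus U)e^{-iJ_{|0\rangle}}(1\oplus U^\dagger)$.

In both cases, comparing eigenvalues gives $e^{-iJ_h}=O_a$ for $a=\tan(\|h\|/2)\,h/\|h\|$, and $1/4\le\|a\|\le1$. ∎

We read out phases by robust phase estimation [24].

**Fact 2.** *Let $|g|\le g_{\max}$, $0<\delta<g_{\max}$, $k=\lceil\log_2(g_{\max}/\delta)\rceil$ and $\theta_j=2^j/g_{\max}$. Suppose that for $j=0,\dots,k$ we can prepare a qubit within trace distance $1/10$ of $|+_{\theta_jg}\rangle$. Then $\mathcal O(k-j+1)$ copies for each $j$ determine $g$ to error $\delta$ with probability $0.99$.*

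*Proof.* Measuring $X$ and $Y$ gives $\theta_jg$ modulo $2\pi$ to error $1/2$, except with probability $2^{j-k}/200$. At $j=0$, the bound $|\theta_0g|\le1$ selects the correct branch. Afterwards, the previous estimate locates $\theta_jg$ to error $1$ and again selects the branch. The final error is at most $1/(2\theta_k)\le\delta$. ∎

The next identities are used in both the forward algorithm and the lower bound.

**Fact 3.** *There are constants $b_\alpha$, positive for $\alpha<1$, such that for all real $\mu$ and all $\gamma>0$,*
$$\int_0^\infty\frac{\sin^2\omega\mu}{\omega^{1+2\alpha}}\,d\omega=b_\alpha|\mu|^{2\alpha}\qquad(0<\alpha<1),$$
$$\int_\gamma^\infty\frac{\sin^2\omega\mu}{\omega^3}\,d\omega=\frac{\mu^2}2\ln\frac1{\mu^2}+(b_1-\ln\gamma)\mu^2+\mathcal O(\gamma^2\mu^4).$$

*Proof.* Substitute $u=\omega|\mu|$. For the second identity, the derivative of $\ln y+\int_y^\infty u^{-3}\sin^2u\,du$ is $(y^2-\sin^2y)/y^3$, which lies in $[0,y/3]$. ∎

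## 3 Sparsity Estimation with Time Reversal

The following lemma writes a nonlinear sum over all the weights into a single phase.

**Lemma 1.** *Let $\sigma$ be a finite positive measure on $(0,\infty)$, let $\beta\in\mathbb R$, and set*
$$f(q)=\beta q+\int\frac{\lambda q}{\lambda^2+q^2}\,d\sigma(\lambda),\qquad\mathcal F(a)=\sum_xf(q_x),\qquad q_x=\|a_x\|^2.$$
*Suppose we are promised that $\|a\|\le1$ and*
$$\sum_{x:q_x>0}q_xf'(q_x)^2\le A^2,\qquad\sum_{x:q_x>0}\int\frac{q_x}{\lambda^2+q_x^2}\,d\sigma(\lambda)\le B.$$
*Then, for every $\theta>0$, we can prepare $|+_{\theta\mathcal F(a)}\rangle$ to error $1/10$ with $\mathcal O(1+\theta A+\sqrt{\theta B})$ controlled uses of $O_a$.*

*Proof.* Let $Q=1+\theta A+\sqrt{\theta B}$. By Lemma A.1, it suffices to find vectors $v_a$ with $\|v_a\|^2=\mathcal O(Q)$ such that, for all $a,b$ satisfying the promise,
$$1-e^{i\theta(\mathcal F(b)-\mathcal F(a))}=\langle v_a,v_b\rangle-\langle O_av_a,O_bv_b\rangle.\tag{2}$$
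We take $v_a=(I+iJ_a)y_a$ for vectors $y_a$ to be chosen. Then $\|v_a\|^2\le2\|y_a\|^2$ and $O_av_a=(I-iJ_a)y_a$. The right side of (2) becomes
$$2i\langle y_a,(J_b-J_a)y_b\rangle.\tag{3}$$

*Divided differences.* Let $\mathcal K$ be $L^2(\sigma;\mathbb C)$, regarded as a real Hilbert space with inner product $(u,v)=\operatorname{Re}\int\bar uv\,d\sigma$. For $q\ge0$ define $\varphi_q\in\mathcal K$, and for $q>0$ define $c_q,e_q\in\mathcal K$, by
$$\varphi_q(\lambda)=\frac{\lambda}{\lambda-iq},\qquad c_q(\lambda)=\frac i{\lambda-iq},\qquad e_q=i\,\overline{c_q}.$$
Writing $\Delta=\varphi_{q'}-\varphi_q$, we have pointwise in $\lambda$
$$\operatorname{Im}\varphi_q=\frac{\lambda q}{\lambda^2+q^2},\qquad\operatorname{Re}\varphi_q=|\varphi_q|^2,\qquad\Delta=(q'-q)\,c_q\varphi_{q'}.$$
For $q+q'>0$, set
$$f[q,q']=\frac{f(q')-f(q)}{q'-q},\qquad d[q,q']=\frac{\|\Delta\|^2}{q'-q},$$
with the values $f'(q)$ and $0$ when $q=q'$. The first expression is symmetric in $q,q'$, and the second is antisymmetric. For $q>0$ and $q'\ge0$, the pointwise identities give
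$$f[q,q']=\beta+\int\operatorname{Im}(c_q\varphi_{q'})\,d\sigma=f'(q)+(e_q,\Delta),\qquad d[q,q']=(c_q,\Delta).\tag{4}$$

*A loop of coherent states.* To each $z\in\bigoplus_x\mathcal K$ associate the bosonic coherent state $|z\rangle$, so that $\langle z|z'\rangle=e^{-\|z-z'\|^2/2}$. Its directional derivative $|z;e\rangle=\frac d{dt}|z+te\rangle\big|_{t=0}$ has norm $\|e\|$ and satisfies $\langle z;e|z'\rangle=(e,z'-z)\langle z|z'\rangle$.

For $s\in[0,\pi]$, let
$$z_a(s)=\sqrt\theta\,\sin s\bigoplus_x\varphi_{q_x},\qquad\psi_a(s)=e^{i\theta\mathcal F(a)(1-\cos s)/2}\,|z_a(s)\rangle.$$
For $e\in\mathcal K$, let $\psi_a(s;x,e)$ be the same phase times $|z_a(s);e\rangle$, with $e$ placed in the summand $x$.

Write $q'_x=\|b_x\|^2$ and $\Delta_x=\varphi_{q'_x}-\varphi_{q_x}$. Then
$$K_s:=\langle\psi_a(s),\psi_b(s)\rangle=\exp\Big(\frac{i\theta}2(1-\cos s)\big(\mathcal F(b)-\mathcal F(a)\big)-\frac\theta2\sin^2s\sum_x\|\Delta_x\|^2\Big),$$
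$$\langle\psi_a(s;x,e),\psi_b(s)\rangle=\sqrt\theta\,\sin s\,(e,\Delta_x)K_s.\tag{5}$$
The left side of (2) is $K_0-K_\pi$. Integrating $\partial_sK_s$ gives
$$K_0-K_\pi=2i\sum_{x:\,q_x+q'_x>0}(q'_x-q_x)\,k_x(a,b),\tag{6}$$
where
$$k_x(a,b)=-\frac\theta4\int_0^\pi\sin s\,\big(f[q_x,q'_x]+2i\cos s\;d[q_x,q'_x]\big)K_s\,ds.$$
The symmetries of $f[\cdot,\cdot]$ and $d[\cdot,\cdot]$ imply $k_x(b,a)=\overline{k_x(a,b)}$.

*The vectors.* For $q_x>0$, define
$$w_{a,x}(s)=-\frac14\Big[\theta\sin s\,f'(q_x)\,\psi_a(s)+\sqrt\theta\,\psi_a(s;x,e_{q_x})-2i\sqrt\theta\cos s\;\psi_a(s;x,c_{q_x})\Big].$$
Set $w_{a,x}=0$ otherwise. We regard $\psi_a$ and $w_{a,x}$ as square-integrable functions of $s$.

Equations (4) and (5) give $\langle w_{a,x},\psi_b\rangle=k_x(a,b)$ whenever $a_x\ne0$. Exchanging $a$ and $b$ and conjugating gives $\langle\psi_a,w_{b,x}\rangle=k_x(a,b)$ whenever $b_x\ne0$. Now put
$$y_a=Q^{1/2}\,|*\rangle\otimes\psi_a+Q^{-1/2}\sum_xa_x\otimes w_{a,x}.$$
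Then
$$\langle y_a,(J_b-J_a)y_b\rangle=\sum_xk_x(a,b)\big(\langle a_x,b_x-a_x\rangle+\langle b_x-a_x,b_x\rangle\big)=\sum_xk_x(a,b)(q'_x-q_x).$$
Together with (3) and (6), this proves (2).

Finally, $\|c_q\|^2=\|e_q\|^2=\int(\lambda^2+q^2)^{-1}d\sigma$. Hence
$$\|y_a\|^2=\pi Q+Q^{-1}\sum_xq_x\|w_{a,x}\|^2=\pi Q+Q^{-1}\,\mathcal O(\theta^2A^2+\theta B)=\mathcal O(Q).\qquad∎$$

**Theorem 1.** *With time reversal, Problem 1 can be solved in total evolution time*
$$T=\mathcal O\Big(\frac{\sqrt M}{\epsilon^{1/(2\alpha)}}+\frac\kappa\epsilon\Big).$$
*The same number of queries suffices for the sampler version.*

*Proof.* Take $a$ from Fact 1. If $|\mathcal F(a)|\le g_{\max}$, then Lemma 1 and Fact 2 estimate it to error $\delta$ at cost
$$\sum_{j=0}^k\mathcal O\Big((k-j+1)\big(1+\theta_jA+\sqrt{\theta_jB}\big)\Big)=\mathcal O\Big(k^2+\frac A\delta+\sqrt{\frac B\delta}\Big).\tag{7}$$
The choice $f(q)=q$ has $A=1$ and $B=0$. It gives $W$ to error $\epsilon/\kappa$ at cost $\mathcal O(\kappa/\epsilon)$.

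By (1), it remains to estimate $F_\alpha(q)$. We use $\delta=\epsilon$ and $g_{\max}=\mathcal O(\kappa)$, so $k^2=\mathcal O(\kappa/\epsilon)$. If $\sigma$ has density at most $m$, we can take $B=\pi mM/2$, because $\int_0^\infty q(\lambda^2+q^2)^{-1}d\lambda=\pi/2$.

For $\alpha=1$, let $\sigma$ be Lebesgue measure on $(0,1/\epsilon]$ and let $\beta=\ln\epsilon$. Then
$$f(q)=q\ln\frac1q+\frac q2\ln(1+\epsilon^2q^2).$$
Thus $|\mathcal F(a)-F_1(q)|\le\epsilon^2/2$ and $B=\mathcal O(M)$. Also $f'(q)=\ln(1/q)+\mathcal O(1)$ on $(0,1]$. The weights above $M^{-2}$ contribute $\mathcal O(\ln^2M)$ to $\sum_xq_xf'(q_x)^2$. Each remaining weight contributes $\mathcal O(\sqrt{q_x})=\mathcal O(1/M)$. Hence $A=\mathcal O(\ln M)$, and (7) gives the claim.

For $\alpha<1$, let $C_\alpha=\int_0^\infty u^\alpha(1+u^2)^{-1}du$. Then
$$M^{\alpha-1}q^\alpha=\int_0^\infty\frac{\lambda q}{\lambda^2+q^2}\,\frac{(M\lambda)^{\alpha-1}}{C_\alpha}\,d\lambda.$$
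Take $\beta=0$, and let $\sigma$ have density $(M\lambda)^{\alpha-1}/C_\alpha$ on $[\lambda_0,\Lambda]$, where $\lambda_0=\epsilon^{1/\alpha}/M$ and $\Lambda=\epsilon^{-1/(1-\alpha)}$. The two cutoffs change the sum over $x$ by $\mathcal O((M\lambda_0)^\alpha+\Lambda^{\alpha-1})=\mathcal O(\epsilon)$. The density is $\mathcal O(\epsilon^{1-1/\alpha})$, so $\sqrt{B/\epsilon}=\mathcal O(\sqrt M\epsilon^{-1/(2\alpha)})$. Moreover,
$$|f'(q)|\le\int\frac{\lambda}{\lambda^2+q^2}\,d\sigma=\mathcal O\big((M\max\{q,\lambda_0\})^{\alpha-1}\big).$$
If $\alpha\ge1/2$, concavity gives $\sum_{q_x>0}q_x^{2\alpha-1}\le M^{2-2\alpha}$, so $A=\mathcal O(1)$. If $\alpha<1/2$, each term $q_xf'(q_x)^2$ is $\mathcal O(M^{2\alpha-2}\lambda_0^{2\alpha-1})$. Then $A^2=\mathcal O(\epsilon^{2-1/\alpha})$ and $A/\epsilon=\mathcal O(\epsilon^{-1/(2\alpha)})$. In both cases (7) gives the claim. ∎

The resulting procedure is the following.

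> **Algorithm 1: Sparsity Estimation with Time Reversal**
>
> **Require:** Access to $e^{\pm iHt}$ or a coherent sampler, and $M,\alpha,\epsilon$.
> 1. Implement $O_a$ by Fact 1.
> 2. Estimate $W$ to error $\mathcal O(\epsilon/\kappa)$, using Lemma 1 with $f(q)=q$ and Fact 2.
> 3. Estimate $F_\alpha(q)$ to error $\mathcal O(\epsilon)$ in the same way, with $f$ as in the proof of Theorem 1.
> 4. Return the value given by (1).
>
> **Ensure:** $F_\alpha(p)$ to error $\epsilon$ with probability at least $2/3$.

## 4 Sparsity Estimation with Forward Evolution

We now allow only $t\ge0$ and assume $\|H\|_2\le L$. Since $\|H\|_2\le\sum_x|\mu_x|\le\sqrt M$, we may take $1\le L\le\sqrt M$.

A *probe* consists of $n$ Bell pairs and some workspace, initially in a state $o=|\Phi\rangle|\chi\rangle$. Put $h=Ho$, so that $h\perp o$ and $\|h\|=\|H\|_F\le1$. For $|\zeta|=1$, let
$$S_\zeta=|o\rangle\langle o|+i\zeta\,(I-|o\rangle\langle o|),\qquad U_\zeta=S_\zeta e^{-iHt}S_\zeta^\dagger.$$
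The pulse $U_\zeta$ is a short Bell sampling experiment without the measurement. For $z\perp o$, write
$$\xi(z)=\frac{o+tz}{\sqrt{1+t^2\|z\|^2}}.$$

**Lemma 2.** *If $Lt\le1$, $\|z\|\le2$ and $d=\zeta h$, then*
$$\langle\xi(z+d),U_\zeta\xi(z)\rangle=e^{-it^2\operatorname{Im}\langle d,z\rangle}+\mathcal O(Lt^3).$$

*Proof.* Both $\|H^2o\|$ and $\langle o,|H|^3o\rangle$ are at most $L$. Taylor's theorem gives
$$U_\zeta^{\pm1}o=o\pm td+\mathcal O(Lt^2),\qquad U_\zeta z=z+\mathcal O(Lt),\qquad\langle o,U_\zeta o\rangle=1-\tfrac12t^2\|d\|^2+\mathcal O(Lt^3).$$
The unnormalized overlap is therefore
$$1+t^2\big(\|z+d\|^2-\langle d,z\rangle-\tfrac12\|d\|^2\big)+\mathcal O(Lt^3).$$
Normalization subtracts $\frac12(\|z\|^2+\|z+d\|^2)$ from the coefficient of $t^2$, leaving $-i\operatorname{Im}\langle d,z\rangle$. ∎

The next lemma lets many probes share the same evolution time.

**Lemma 3.** *Let $\{|k\rangle\}$ be an orthonormal basis of an ancilla register, and let $G(k)$ be known Hermitian $n$-qubit operators. For $T>0$, there is a circuit with forward evolution time $2T$ that approximates $|k\rangle\mapsto e^{-i\tau(G(k)H)}|k\rangle$ in the following sense.*

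*Suppose that, when $k$ is obtained by measuring the input state, $G=G(k)$ is a sum of independent Hermitian matrices $G_i$ with $\|G_i\|_2\le\Sigma/2$ and $\sum_i\|\mathbb EG_i^2\|_2\le\Sigma^2$. Then the squared norm of the error on that state is*
$$\mathcal O\Big(L\Sigma e^{-T/(2\Sigma)}+\frac{L\|\mathbb EG\|_F^2}T\Big).$$

*Proof.* Let $\widetilde G$ be $G(k)$ with its eigenvalues clipped to $[-T,T]$. The matrix
$$\rho_k=2^{-n}\Big(I+\frac{\widetilde G-\tau(\widetilde G)I}{2T}\Big)$$
is a state, and $\mathrm{Tr}(\rho_kH)=\tau(\widetilde GH)/(2T)$ because $H$ is traceless.

Controlled on $k$, prepare $r$ purifications of $\rho_k$. Evolve each for time $2T/r$, and undo the preparation. The amplitude for these registers to return to their initial state is
$$\big(\mathrm{Tr}\,\rho_ke^{-2iTH/r}\big)^r\longrightarrow e^{-i\tau(\widetilde GH)}\qquad(r\to\infty).$$
The limit has modulus one, so this phase is implemented to any desired accuracy. Since $|e^{iy}-1|^2\le2|y|$, the squared error due to clipping is at most $2L\,\mathbb E\,\tau(|G|-T)_+$.

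Write $G^\circ=G-\mathbb EG$. Convexity of $G\mapsto\tau(|G|-T)_+$ gives
$$\tau(|G|-T)_+\le\tau(|G^\circ|-T/2)_++\tau(|\mathbb EG|-T/2)_+.$$
The second term is at most $\|\mathbb EG\|_F^2/(2T)$, since $(|y|-T/2)_+\le y^2/(2T)$.

For the first term we use the argument of Ahlswede and Winter [25]. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\big\|\mathbb Ee^{\pm(G_i-\mathbb EG_i)/\Sigma}\big\|_2\le1+\|\mathbb EG_i^2\|_2/\Sigma^2.$$
Applying the Golden–Thompson inequality $\mathrm{Tr}\,e^{A+B}\le\mathrm{Tr}\,e^Ae^B$ once for each $i$ yields $\mathbb E\,\tau(e^{\pm G^\circ/\Sigma})\le e$. Since $y_+\le\Sigma e^{y/\Sigma}$, the first term has expectation at most $2e\Sigma e^{-T/(2\Sigma)}$. ∎

**Theorem 2.** *If $\|H\|_2\le L$, Problem 1 can be solved using only forward evolution, in total time*
$$T=\widetilde{\mathcal O}\Big(\frac{\sqrt M}{\epsilon^{1/(2\alpha)}}+\frac L{\epsilon^{2/\alpha}}\Big).$$

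*Proof.* Put $q_x=\mu_x^2$, $W=\|H\|_F^2$ and $\Gamma=\sqrt M\epsilon^{-1/(2\alpha)}$. Let $\gamma=2^{-D}\Gamma$, where $D=\lceil c\log(M/\epsilon)\rceil$ for a sufficiently large constant $c$.

*A score for one probe.* The workspace consists of $D$ qubits in $|+\rangle$, a flag qubit in $|0\rangle$, and an offset $u$ in uniform superposition over a grid in $[0,1)$. Refining the grid costs no evolution time, so we treat averages over $u$ as integrals. Let $\omega_j=2^{j-1+u}\gamma$ for $0\le j\le D$.

A probe is *active at stage $j$* if its Bell label $x$ is not the identity and its first $j-1$ qubits are in $|+\rangle$. The unitary $V_j$ applies $e^{-i\omega_j\mu_xZ/2}$ to qubit $j$ of an active probe, and does nothing otherwise. Let $V=V_D\cdots V_1$. We first treat these unitaries as available and implement them at the end.

The probe *survives* stage $j$ if its first $j$ qubits are then in $|+\rangle$. Given $x$ and $u$, this has probability
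$$\prod_{i=1}^j\cos^2(\omega_i\mu_x/2)=\frac{\operatorname{sinc}^2(\omega_j\mu_x)}{\operatorname{sinc}^2(\omega_0\mu_x)}=(1+\mathcal O(\gamma^2))\operatorname{sinc}^2(\omega_j\mu_x).\tag{8}$$
Assign it the score
$$Y=\ln2\sum_{j\text{ survived}}\omega_j^{2-2\alpha}\ \le\ \bar Y:=D\Gamma^{2-2\alpha}.$$
Averaging over $u$ gives
$$\mathcal E:=\sum_x\mu_x^2\,\mathbb E[Y\mid x]=(1+\mathcal O(\gamma^2))\sum_x\int_\gamma^\Gamma\frac{\sin^2\omega\mu_x}{\omega^{1+2\alpha}}\,d\omega.$$
The omitted range $\omega>\Gamma$ contributes $\mathcal O(M\Gamma^{-2\alpha})=\mathcal O(\epsilon M^{1-\alpha})$. By Fact 3 and the choice of $\gamma$,
$$M^{\alpha-1}\mathcal E=\mathcal O(\epsilon)+\begin{cases}b_\alpha F_\alpha(q),&\alpha<1,\\[2pt] \frac12F_1(q)+(b_1-\ln\gamma)W,&\alpha=1.\end{cases}\tag{9}$$
Both $|\ln\gamma|$ and $\kappa$ are $\mathcal O(D)$. It therefore suffices to estimate $\mathcal E/\bar Y$ and $W$ to error
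$$\delta=\epsilon M^{1-\alpha}/\bar Y=\epsilon^{1/\alpha}/D.$$

Let $R$ act trivially on the identity label. On other labels, it applies to the flag the reflection $(Y/\bar Y)Z+\sqrt{1-Y^2/\bar Y^2}\,X$, with $Y$ read coherently from the workspace. Then $C=V^\dagger RV$ satisfies
$$C=C^\dagger,\qquad C^2=I,\qquad Co=o,\qquad g:=\langle h,Ch\rangle=\mathcal E/\bar Y.$$
Replacing $Y$ by the constant $\bar Y$ gives $g=W$. Replacing it by $0$ gives $g=0$.

*The loop.* Given $1\le\theta\le2/\delta$, take $N=\lceil c'L^2\theta^3\rceil$ probes and choose $t$ so that $2Nt^2=\theta$. To every probe apply, in order,
$$U_1,\ C,\ U_i,\ C,\ U_{-1},\ C,\ U_{-i}.\tag{10}$$
The corresponding ideal states are $\xi(z)^{\otimes N}$, with $z$ following the path
$$0\to h\to Ch\to Ch+ih\to h+iCh\to iCh\to ih\to0.$$
By Lemma 2, the second and third pulses each contribute the phase $Nt^2g$, and the other two contribute none. The loop therefore returns $e^{i\theta g}o^{\otimes N}$, up to error $\mathcal O(\sqrt{NLt^3})$. This error is below $1/20$ for a large enough constant $c'$. The pulses use time $4Nt=\mathcal O(L\theta^2)$.

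A control qubit in $|+\rangle$ that selects between the score $0$ and the desired score thus ends close to $|+_{\theta g}\rangle$.

*Implementing the stages.* The loop contains $6D$ operations of the form $(V_j^{\pm1})^{\otimes N}$. Each is diagonal in a product basis that specifies, for every probe, the label, the offset, the first $j-1$ qubits in the $X$ basis, and qubit $j$ in the $Z$ basis. Its eigenvalue is $e^{-i\tau(GH)}$ with $G=\sum_{i=1}^NG_i$. Here $G_i=\pm\omega_jP_x/2$ if probe $i$ is active with label $x$, and $G_i=0$ otherwise.

By the triangle inequality, it suffices to bound the error of each operation on its ideal input, for each value of the control qubit. That input is a product state, so the $G_i$ are independent.

Let $\Pi_{x,j}$ project onto a probe being active at stage $j$ with label $x$. It commutes with $V_j,\dots,V_D$ and with $R$. The probability of this event is therefore at most $t^2\|\Pi_{x,j}Vz\|^2$, where $z\in\{h,\ Ch+ih,\ iCh\}$. Also,
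$$\|\Pi_{x,j}VCh\|=\|\Pi_{x,j}RVh\|=\|\Pi_{x,j}Vh\|.$$
Put $\Gamma_j=2^j\gamma$, so that $\Gamma_j/4\le\omega_{j-1}\le\omega_j\le\Gamma_j$. By (8), the probability is
$$\mathcal O\big(t^2\min\{\mu_x^2,\Gamma_j^{-2}\}\big).$$
At most $M$ labels occur, and $\Gamma_j\min\{\mu_x^2,\Gamma_j^{-2}\}\le|\mu_x|$. It follows that
$$\|G_i\|_2\le\Gamma/2,\qquad\sum_i\|\mathbb EG_i^2\|_2=\mathcal O(\theta M),\qquad\|\mathbb EG\|_F^2=\mathcal O\Big(\theta^2\sum_x\mu_x^2\Big)=\mathcal O(\theta^2).$$
Lemma 3 applies with $\Sigma=\mathcal O(\Gamma+\sqrt{\theta M})=\widetilde{\mathcal O}(\Gamma)$. It implements each operation to error $1/(120D)$ in time
$$\mathcal O\big(\Sigma\log(L\Sigma D)+D^2L\theta^2\big).$$
One loop thus has error at most $1/10$ and takes time $\widetilde{\mathcal O}(\Gamma+L\epsilon^{-2/\alpha})$. Fact 2, with $g_{\max}=1$, requires only $\mathcal O(\log^2(1/\delta))$ loops. ∎

> **Algorithm 2: Sparsity Estimation with Forward Evolution**
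>
> **Require:** Access to $e^{-iHt}$ for $t\ge0$, and $M,L,\alpha,\epsilon$.
> 1. For each $\theta$ and each repetition required by Fact 2, prepare a control qubit and $N=\Theta(L^2\theta^3)$ probes.
> 2. Run (10), implementing each stage on all probes together by Lemma 3. Measure the control qubit.
> 3. From the outcomes, estimate $\mathcal E/\bar Y$. Repeat with the constant score to estimate $W$.
> 4. Return the value given by (9) and (1).
>
> **Ensure:** $F_\alpha(p)$ to error $\epsilon$ with probability at least $2/3$.

## 5 Lower Bounds

Classical lower bounds for entropy estimation use priors with matching moments [8, 9]. For evolution time, we use priors whose Fourier transforms match on an interval.

**Lemma 4.** *Run a protocol with total evolution time at most $T$ on $H_0+sH_1$, where $\|H_1\|_2\le1$. Time reversal and controlled evolution are allowed. Its acceptance probability $\mathcal A(s)$ extends to an entire function with $|\mathcal A(s)|\le e^{2T|\operatorname{Im}s|}$. In particular, $|\mathcal A'(s)|\le2eT$ for real $s$.*

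*Proof.* We have $\|e^{-it(H_0+sH_1)}\|_2\le e^{|t||\operatorname{Im}s|}$. Let $\psi_k(s)$ be the unnormalized final state for measurement record $k$. Backward induction over the steps gives $\sum_k\|\psi_k(s)\|^2\le e^{2T|\operatorname{Im}s|}$. The extension is $\sum_{k\text{ accepting}}\langle\psi_k(\bar s),\psi_k(s)\rangle$, which obeys the bound by Cauchy–Schwarz. Cauchy's estimate on a circle of radius $1/(2T)$ bounds the derivative. ∎

**Theorem 3.** *For each $\alpha\in(0,1]$ there are $M_0$ and $\epsilon_0>0$ such that, for $M_0\le M\le3^n$ and $\epsilon\le\epsilon_0$, Problem 1 requires total evolution time*
$$T=\Omega\Big(\frac{\sqrt M}{\epsilon^{1/(2\alpha)}}+\frac\kappa\epsilon\Big),$$
*even with time reversal. The sampler version requires the same number of queries.*

*Proof.* Let $m=M-1$, $\nu\in\mathbb R^m$ and $y=\|\nu\|^2$. In the two models, use
$$H=\frac12P_0+\sum_{i=1}^m\nu_iP_i\qquad\text{and}\qquad U=\exp\Big(-i\sum_{i=1}^m\nu_i\big(|i\rangle\langle0|+|0\rangle\langle i|\big)\Big),$$
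where the $P_i$ are distinct non-identity Paulis. A query to $U^{\pm1}$ is an evolution of duration one, so Lemma 4 applies in both models. We stop the protocol at time $T$ also on inputs outside the promise.

For $y\le1/2$ the promise holds, and
$$p=(1-\eta,\ \eta\nu_1^2/y,\ \dots,\ \eta\nu_m^2/y).$$
Here $\eta=y/(y+1/4)$ in the first model and $\eta=\sin^2\sqrt y$ in the second. In both, $\eta(0)=0$, $\eta'(y)=\Theta(1)$ and $\eta\le2/3$. Below, $h_2$ denotes the binary entropy.

*The second term.* Choose $m'=3^k$ with $m/3<m'\le m$. Let $\nu$ have $m'$ entries equal to $s/\sqrt{m'}$ and the rest zero. Take the corresponding Paulis to be the terms of $((X+Y+Z)/\sqrt3)^{\otimes k}$. Then $s$ multiplies an operator of norm one in both models, and
$$F_1(p)=h_2(\eta)+\eta\ln m',\qquad F_\alpha(p)=M^{\alpha-1}(1-\eta)^\alpha+(m'/M)^{1-\alpha}\eta^\alpha\quad(\alpha<1).$$
For $s\in[1/4,1/2]$ and large $M$, the derivative in $s$ is $\Omega(\kappa)$. An estimator therefore distinguishes two values of $s$ at distance $\mathcal O(\epsilon/\kappa)$. Lemma 4 gives $T=\Omega(\kappa/\epsilon)$.

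This proves the theorem when $\alpha=1$ and $\epsilon<1/M$. For $\alpha=1$, we assume $\epsilon\ge1/M$ from now on.

*The first term.* Let $\rho$ be the probability density proportional to $\operatorname{sinc}^8x$, and set
$$\rho_\pm(x)=\rho(x)(1\pm\cos10x).$$
If $g$ is entire and $|g(z)|=\mathcal O((1+|z|^2)e^{|\operatorname{Im}z|})$, then
$$\int\rho(x)g(x)e^{\pm10ix}\,dx=0,\tag{11}$$
by shifting the contour to $\operatorname{Im}z\to\pm\infty$. In particular, $\rho_\pm$ are probability densities with the same second moment $v$.

Define $g_\alpha(x)=|x|^{2\alpha}$ for $\alpha<1$ and $g_1(x)=x^2\ln(1/x^2)$. The Fourier transform $\hat\rho$ is a multiple of an eightfold convolution of $\mathbf 1_{[-1,1]}$. It is thus nonnegative and supported on $[-8,8]$. For $\omega>0$,
$$\int(\rho_+-\rho_-)(x)\sin^2(\omega x)\,dx=-\tfrac12\hat\rho(2\omega-10).$$
Integrate this against $\omega^{-1-2\alpha}$ and apply Fact 3. When $\alpha=1$, use the equality of the second moments and let $\gamma\to0$, which is justified because the fourth moments are finite. We find that the means of $g_\alpha$ under $\rho_+$ and $\rho_-$ differ by a nonzero constant.

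Draw $X_1,\dots,X_m$ independently from one of the two densities, and put $\nu_i=X_i/\Gamma'$. Choose $\Gamma'$ so that
$$\bar y:=mv/\Gamma'^2=(c\epsilon)^{1/\alpha}\le1/4,$$
where $c$ is a large constant. Then $\Gamma'=\Theta(\sqrt M\epsilon^{-1/(2\alpha)})$.

Suppose $T\le\Gamma'/2$. By Lemma 4, equation (11) applies to the acceptance probability as a function of any one $X_i$. Changing the densities one coordinate at a time shows that the average acceptance probability is exactly the same under the two priors.

On the other hand, let $S_2$ and $S_g$ be the empirical means of $X_i^2$ and $g_\alpha(X_i)$. Then $y=\bar yS_2/v$, and
$$F_1(p)=h_2(\eta)+\eta\Big(\ln(mS_2)+\frac{S_g}{S_2}\Big),$$
$$F_\alpha(p)=M^{\alpha-1}(1-\eta)^\alpha+\Big(\frac mM\Big)^{1-\alpha}\eta^\alpha\frac{S_g}{S_2^\alpha}\qquad(\alpha<1).$$
By Chebyshev's inequality, with probability $0.99$ both empirical means are within $\mathcal O(M^{-1/2})$ of their expectations. For large $M$, the promise then holds, and $F_\alpha(p)$ is within $\mathcal O(\bar y^\alpha M^{-1/2}\ln M)$ of its value at those expectations.

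These two values, one for each prior, differ only through the mean of $g_\alpha$. Their difference is therefore $\Theta(\bar y^\alpha)=\Theta(c\epsilon)$, with constants independent of $c$. For large $c$ and $M$, thresholding an $\epsilon$-accurate estimate distinguishes the priors with constant advantage. Hence $T>\Gamma'/2$. ∎

If $M\le2n+1$, all the $P_i$ in this proof can instead be chosen to anticommute. Every instance within the promise then has $\|H\|_2=\|H\|_F\le1$. Theorem 2 is therefore optimal up to logarithms, as a bound uniform in $n$, whenever $M\ge L^2\epsilon^{-3/\alpha}$. We do not determine the forward-only complexity outside this range.

Finally, we explain the conflict with [12, Theorem 6]. That argument encodes a distribution in the Hamming weights of $M$ strings of length $k=\Theta(1/\epsilon)$, and charges $\Omega(k)$ queries for each weight. However, its strings are promised to have a known total weight of order $M$, and the worst-case bound for computing a Hamming weight does not apply under this promise. Amplitude amplification gives a coherent sampler for the encoded distribution in $\mathcal O(\sqrt k)$ queries. Those instances can thus be solved with $\widetilde{\mathcal O}(\sqrt{Mk})$ queries, in agreement with Theorems 1 and 3.

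## Appendix A: From Inner Products to Algorithms

Lemma 1 uses the following special case of a construction of Belovs and Yolcu [20]. We include their argument for completeness.

**Lemma A.1.** *Let $\{O_a\}$ be unitaries on a finite-dimensional space $\mathcal Q$, let $\phi_a\in\mathbb R$, and let $\mathcal W$ be a separable Hilbert space. Suppose that vectors $v_a\in\mathcal Q\otimes\mathcal W$ satisfy $\|v_a\|^2\le Q$ and, for all $a,b$,*
$$1-e^{i(\phi_b-\phi_a)}=\langle v_a,v_b\rangle-\langle O_av_a,O_bv_b\rangle.$$
*Then $N$ controlled uses of $O_a$ prepare $|+_{\phi_a}\rangle$ to error $2\sqrt{Q/N}$.*

*Proof.* The families $1\oplus O_av_a$ and $e^{i\phi_a}\oplus v_a$ have the same inner products. After enlarging $\mathcal W$ if necessary, there is a unitary $S$, independent of $a$, that maps the first family to the second.

Work in $\mathbb C^N\oplus(\mathcal Q\otimes\mathcal W)$. At step $j$, apply $O_a$ to the second summand, and then apply $S$ to $\mathbb C|j\rangle\oplus(\mathcal Q\otimes\mathcal W)$. With $u=N^{-1/2}\sum_j|j\rangle$, the $N$ steps act as
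$$u\oplus N^{-1/2}v_a\ \longmapsto\ e^{i\phi_a}u\oplus N^{-1/2}v_a.$$
Started from $u\oplus0$, they therefore produce $e^{i\phi_a}u\oplus0$ to error $2\sqrt{Q/N}$. To obtain the qubit, adjoin a vector $|0\rangle$ on which nothing acts, identify $u$ with $|1\rangle$, and start from their equal superposition.

Every intermediate state is a polynomial of degree at most $N$ in the finitely many entries of $O_a$. These states lie in a finite-dimensional space independent of $a$, so finitely many ancillas suffice. ∎
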